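# Longest Disputes and Cumulative Case-Based Reasoning with Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract argumentation for case-based reasoning (AA-CBR) classifies a new case by evaluating an argumentation framework mined from past cases. Paulino-Passos and Toni showed that AA-CBR is not cautiously monotonic and gave a variant, cAA-CBR, which is. We show that this variant can contradict all the nearest past cases, which AA-CBR never does on coherent casebases. We give a classifier that is cautiously monotonic and agrees with unanimous nearest cases, for every casebase and any finite number of outcomes. With two outcomes, it sides with the last case of a longest dispute in the mined framework.

Our main result is a converse, for coherent casebases over a specificity order containing every finite partial order. With two outcomes, this is the *only* cautiously monotonic classifier that reproduces its casebase, predicts the default from the empty casebase, and depends only on the relevant part of the mined framework. For more outcomes, under an extension of the attack relation, we characterise all such classifiers by coloured semilattices. We also prove that every casebase has a unique concise subset for our classifier, and that on coherent casebases both it and cAA-CBR extend to rational consequence relations.

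## 1 Introduction

In *case-based reasoning*, a new case is decided by comparison with cases decided before. The approach known as AA-CBR (Čyras, Satoh and Toni 2016; Cocarascu et al. 2020) makes this comparison using *abstract argumentation* (Dung 1995). Past cases attack less specific cases with a different outcome, and the new case attacks the past cases irrelevant to it. The status of a default argument in the resulting argumentation framework (AF) gives the prediction. Later versions add preferences (Gould et al. 2024) and supports (Gould, de Olim Gaul and Toni 2025).

Paulino-Passos and Toni (2020) studied the regular version of AA-CBR, with two outcomes, as an inference relation. They proved that on coherent casebases it *agrees with nearest cases*: when the most specific relevant precedents share an outcome, that outcome is predicted. They also proved that it is not *cautiously monotonic*: recording one of its own predictions can change another. Their remedy, cAA-CBR, applies AA-CBR to a *concise* subset of "surprising" cases. It satisfies cautious monotonicity, cut, cumulativity and rational monotonicity. They later extended it to incoherent casebases, for which a concise subset may fail to exist (Paulino-Passos and Toni 2021). To our knowledge, this is the strongest earlier result on cumulative AA-CBR.

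The next example, built on their casebase, shows that the remedy has a cost.

**Example 1.** By default a defendant is acquitted ($-$). Homicide ($hm$) leads to conviction ($+$), except in self-defence ($sd$). So does defamation ($df$), except when the allegation is true ($td$). The casebase is

$$D^*=\{(\{hm\},+),\ (\{hm,sd\},-),\ (\{df\},+),\ (\{df,td\},-)\}.$$

Both AA-CBR and cAA-CBR convict in the new cases $N_1=\{hm,sd,df\}$ and $N_2=\{hm,df,td\}$, and acquit in $N_3=\{hm,sd,df,td\}$. Suppose the two convictions are recorded. AA-CBR now convicts in $N_3$, which violates cautious monotonicity. cAA-CBR still acquits, although both nearest precedents are convictions.

We ask whether both properties can be had by keeping the mined AF and evaluating it differently, and we determine all the ways of doing so. Our results are the following.

1. For any specificity order and any finite set of outcomes, there is a classifier, dAA-CBR, that has the four non-monotonicity properties of cAA-CBR and also agrees with nearest cases. This holds for all casebases, coherent or not (Theorem 10).
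2. Suppose the specificity order contains every finite partial order, and consider coherent casebases. Take the cautiously monotonic classifiers that reproduce their casebase and default, and that depend only on the relevant part of the AF. They are exactly those given by certain coloured semilattices (Theorem 11). With two outcomes, dAA-CBR is the only one (Corollary 16). With more outcomes, the result refers to the attack relation of Definition 3.
3. Every casebase has a unique concise subset for dAA-CBR. It is the least casebase with the same predictions (Theorem 19).
4. On coherent casebases, both cAA-CBR and dAA-CBR are given by ranked models. They therefore satisfy all the postulates of rational consequence, with arbitrary propositional premises (Theorem 21).

As a learning rule, the two-outcome form of dAA-CBR has known ancestors. It is the closure algorithm for nested differences of Helmbold, Sloan and Warmuth (1990), applied to upward closed sets, and it counts alternations along chains in the manner of Markov (1958). Our contribution concerning this rule is that it can be read off the mined AF and that the conditions above force it.

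## 2 Background

### 2.1 Abstract argumentation

An AF consists of a set of arguments and an attack relation $\leadsto$ on it (Dung 1995). A set of arguments *defends* $\alpha$ if each attacker of $\alpha$ is attacked by a member of the set. The *grounded extension* is the least set that contains every argument it defends.

### 2.2 Non-monotonicity properties

A *classifier* $\mathbb C$ maps a finite set $D\subseteq X\times Y$ and an input $x\in X$ to an outcome $\mathbb C(D,x)\in Y$. It induces an inference relation: $D\vdash_{\mathbb C}(x,y)$ if $\mathbb C(D,x)=y$, and $D\vdash_{\mathbb C}\neg(x,y)$ otherwise. The classifier is *cautiously monotonic* if

$$\mathbb C(D,x)=y\quad\text{implies}\quad \mathbb C(D\cup\{(x,y)\},z)=\mathbb C(D,z)\ \text{ for all } z\in X.$$

For such relations, cautious monotonicity is equivalent to each of cut, cumulativity and rational monotonicity, where the added premise is a labelled example (Paulino-Passos and Toni 2020; 2021, Theorem 8). We will therefore verify only cautious monotonicity.

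In Section 8 we use a stronger notion. Take a linearly ordered set of valuations in which each formula that has a model has a least one. Say that $\varphi$ entails $\psi$ if the least model of $\varphi$, when there is one, satisfies $\psi$. This is a special case of a *ranked model*. The relation it defines is *rational*: it satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And, Or, Cautious Monotonicity and Rational Monotonicity (Lehmann and Magidor 1992).

## 3 Setting the ground

**Definition 2.** Let $(X,\preceq)$ be a partially ordered set of *characterisations*. Let $Y$ be a finite set of at least two *outcomes*, one of which, $\delta_o$, is the *default*. A *case* is a pair $\alpha=(\alpha_C,\alpha_o)\in X\times Y$, and a *casebase* is a finite set of cases. A casebase is *coherent* if distinct cases in it have distinct characterisations. The *default argument* is $\delta=(\delta_C,\delta_o)$, where $\delta_C$ is an extra element placed below all of $X$.

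Thus the default argument has a characterisation of its own. In examples, $X$ consists of non-empty sets of features and $\delta_C=\varnothing$. We write $\alpha\prec\beta$ for $\alpha_C\prec\beta_C$, and set

$$D_x=\{\alpha\in D:\alpha_C\preceq x\},\qquad D_{\prec x}=\{\alpha\in D:\alpha_C\prec x\}.$$

We abbreviate $D_{\prec\alpha_C}$ to $D_{\prec\alpha}$. The cases in $D_x$ are *relevant* to $x$, and the $\prec$-maximal ones among them are *nearest* to $x$.

**Definition 3** (adapted from Cocarascu et al. 2020). The AF *mined from* $D$, written $AF(D)$, has arguments $D\cup\{\delta\}$, and $\alpha\leadsto\beta$ iff

1. $\alpha_o\ne\beta_o$,
2. $\alpha_C\succeq\beta_C$, and
3. no $\gamma\in D$ has $\beta\prec\gamma\prec\alpha$ and $\gamma_o\ne\beta_o$.

With two outcomes, $\gamma_o\neq\beta_o$ means $\gamma_o=\alpha_o$, so this is the usual attack relation. With more outcomes the two conditions differ, and we use the one stated: an argument is attacked by its most general exceptions.

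In regular AA-CBR, a new case $(x,?)$ is unattacked and attacks exactly the cases outside $D_x$. Deleting it and its targets leaves $AF(D_x)$. So, with two outcomes, AA-CBR predicts $\delta_o$ iff $\delta$ is in the grounded extension of $AF(D_x)$.

On a coherent casebase, cAA-CBR first scans the cases from less to more specific. It keeps a case iff AA-CBR misclassifies it given the cases kept so far. It then applies AA-CBR to the kept cases.

**Definition 4.** A classifier $\mathbb C$

- is *reflexive* if $\mathbb C(\varnothing,x)=\delta_o$ for all $x$, and $\mathbb C(D,\alpha_C)=\alpha_o$ whenever $D$ is coherent and $\alpha\in D$;
- *agrees with nearest cases* if $\mathbb C(D,x)=o$ whenever $D_x\neq\varnothing$ and all cases nearest to $x$ have outcome $o$;
- is *local* if $\mathbb C(D,x)=\mathbb C(D_x,x)$ for all $D$ and $x$;
- is *AF-based* if $\mathbb C(D,x)=\mathbb C(E,z)$ whenever some isomorphism from $AF(D_x)$ to $AF(E_z)$ preserves outcomes and the default argument.

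AF-based classifiers are local. They include AA-CBR, and every classifier obtained by evaluating $AF(D_x)$ under another isomorphism-invariant semantics, whether extension-based, ranking-based or gradual.

Adding a prediction of a reflexive classifier to a coherent casebase preserves coherence. So it makes sense to require cautious monotonicity of such a classifier on coherent casebases alone.

## 4 Nearest cases in cAA-CBR

We first make Example 1 precise.

**Theorem 5.** *No cautiously monotonic classifier that agrees with nearest cases predicts $+$ for both $N_1$ and $N_2$ from $D^*$. In particular, cAA-CBR does not agree with nearest cases.*

*Proof.* Suppose such a classifier exists. Both cases of $D^*$ nearest to $N_3$ have outcome $-$, so it predicts $-$ for $N_3$. By cautious monotonicity, adding $(N_1,+)$ and then $(N_2,+)$ changes no prediction. But these two cases are then the only ones nearest to $N_3$, so the prediction is $+$, a contradiction.

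cAA-CBR is cautiously monotonic and keeps all four cases of $D^*$. In $AF(D^*_{N_1})$ the default is attacked by the unattacked case $(\{df\},+)$, so cAA-CBR predicts $+$ for $N_1$. The argument for $N_2$ is symmetric. ∎

Hence a classifier with both properties must depart from AA-CBR even on some casebases in which every case is surprising.

## 5 A family of cumulative classifiers

**Scales and disputes.** We give each line of attack a value, and combine the values by taking their join.

**Definition 6.** A *scale* $\mathcal S$ consists of a join-semilattice $(L,\le,\vee)$, a colouring $c:L\to Y$, and an element $p_o$ of colour $o$ for each $o\ne\delta_o$, such that:

- **(S1)** the join of two elements of the same colour has that colour;
- **(S2)** for all $r\in L$ and $o\in Y$, the set $\{s\in L: s\ge r,\ c(s)=o\}$ has a least element, written $r{\uparrow}o$.

By (S2), the map $r\mapsto r{\uparrow}o$ is monotone on $L$. We adjoin to $L$ a new least element $0$ of colour $\delta_o$, which is the join of the empty set. We put $0{\uparrow}\delta_o=0$, and $0{\uparrow}o=p_o$ for $o\neq\delta_o$. On $L\cup\{0\}$, condition (S1) still holds, and

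$$r\le r{\uparrow}o,\qquad c(r{\uparrow}o)=o,\qquad r{\uparrow}c(r)=r.$$

**Definition 7.** A *dispute* in $AF(D)$ is a non-empty sequence $\alpha_1,\dots,\alpha_k$ of cases such that $\alpha_1$ attacks $\delta$, and each $\alpha_{i+1}$ attacks $\alpha_i$ without being attacked by it. If the outcomes of these cases are $o_1,\dots,o_k$, the *value* of the dispute is $p_{o_1}{\uparrow}o_2{\uparrow}\cdots{\uparrow}o_k$, evaluated from the left. The prediction $\mathbb C_{\mathcal S}(D,x)$ is the colour of the join of the values of all disputes in $AF(D_x)$.

An attack is mutual exactly when its two cases have the same characterisation. So disputes are strictly increasing under $\prec$, and there are finitely many of them.

**Example 8.** Let $Y=\{0,\dots,m-1\}$ with $\delta_o=0$. The *standard scale* consists of the positive integers, coloured by their residues modulo $m$, with $p_o=o$. For every $r\geq0$, the element $r{\uparrow}o$ is then the least integer $s\ge r$ of colour $o$. We call the resulting classifier **dAA-CBR**, for "depth".

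For $m=2$, the value of a dispute is its length. So dAA-CBR predicts *the outcome of the last case in a longest dispute* of $AF(D_x)$, or $\delta_o$ if there is no dispute.

**Ranks.** Disputes need not be enumerated. Define the *rank* of each $\alpha\in D$ by recursion along $\prec$:

$$\rho(\alpha)=\rho(D_{\prec\alpha}){\uparrow}\alpha_o,\qquad\text{where }\ \rho(E)=\bigvee_{\beta\in E}\rho(\beta).$$

The rank of $\alpha$ has colour $\alpha_o$, and $\beta\prec\alpha$ implies $\rho(\beta)\le\rho(\alpha)$. A case in $D_x$ has the same rank in $D_x$ as in $D$. Also, $\rho(D_{\prec\alpha})=0$ iff all cases in $D_{\prec\alpha}$ have outcome $\delta_o$.

**Lemma 9.** *For every scale and every casebase $D$, the join of the values of the disputes in $AF(D)$ is $\rho(D)$. Hence $\mathbb C_{\mathcal S}(D,x)=c(\rho(D_x))$.*

*Proof.* Let $\alpha_1,\dots,\alpha_k$ be a dispute with outcomes $o_1,\dots,o_k$, and let $v_i$ be the value of its first $i$ terms. Since $\alpha_1$ attacks $\delta$, all cases strictly below $\alpha_1$ have outcome $\delta_o$. So $v_1=\rho(\alpha_1)$. If $v_i\le\rho(\alpha_i)$, then $v_i\le\rho(D_{\prec\alpha_{i+1}})$, and monotonicity gives $v_{i+1}=v_i{\uparrow}o_{i+1}\le\rho(\alpha_{i+1})$. Thus every value is at most $\rho(D)$.

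For the converse, let $\rho(\alpha)\ne0$. Let $W(\alpha)$ be the set of disputes whose last case has outcome $\alpha_o$ and is either $\alpha$ or strictly below $\alpha$. Let $w(\alpha)$ be the join of their values. We prove $\rho(\alpha)\le w(\alpha)$ by induction along $\prec$.

If $\rho(D_{\prec\alpha})=0$, then $\alpha_o\ne\delta_o$ and $\alpha$ attacks $\delta$. So $\alpha$ alone is a dispute, with value $\rho(\alpha)$.

Otherwise, take any $\beta\prec\alpha$ of non-zero rank and any dispute in $W(\beta)$. While its last case $\gamma$ has $\gamma_o\ne\alpha_o$, append a $\prec$-minimal member of

$$\{\eta\in D:\ \gamma\prec\eta,\ \ \eta_o\ne\gamma_o,\ \text{ and either }\eta=\alpha\text{ or }\eta\prec\alpha\}.$$

This set contains $\alpha$, and by minimality the appended case attacks $\gamma$. The sequence increases strictly, so the process ends with a dispute in $W(\alpha)$. Extending a dispute does not decrease its value, so $w(\alpha)\ge w(\beta)\ge\rho(\beta)$.

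It follows that $w(\alpha)\ge\rho(D_{\prec\alpha})\neq 0$. By (S1), $w(\alpha)$ has colour $\alpha_o$. By (S2), $w(\alpha)\ge\rho(\alpha)$. ∎

**Theorem 10.** *Let $X$ be any partially ordered set.*

1. *For every scale $\mathcal S$, the classifier $\mathbb C_{\mathcal S}$ is AF-based and reflexive, agrees with nearest cases, and is cautiously monotonic on coherent casebases.*
2. *dAA-CBR is cautiously monotonic on all casebases. It therefore also satisfies cut, cumulativity and rational monotonicity.*

*Proof.* The classifier is AF-based by Definition 7. Ranks increase along $\prec$, so $\rho(D_x)$ is the join of the ranks of the cases nearest to $x$. Agreement with nearest cases now follows from (S1) and Lemma 9. A case $\alpha$ in a coherent casebase is the only case nearest to $\alpha_C$, and $c(0)=\delta_o$. This gives reflexivity.

For cautious monotonicity, let $y=c(\rho(D_x))$, suppose that $\nu=(x,y)\notin D$, and put $D'=D\cup\{\nu\}$. The cases of $D_x$ keep their ranks in $D'$. We claim that

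$$\rho(\nu)=\rho(D_{\prec x}){\uparrow}y\ \le\ \rho(D_x).$$

If $D$ is coherent, it has no case with characterisation $x$, since by reflexivity that case would be $\nu$. Then $D_{\prec x}=D_x$, and equality holds. For the standard scale and arbitrary $D$, the claim holds because $\rho(D_x)$ is an integer of colour $y$ that is at least $\rho(D_{\prec x})$.

Any set of the form $D'_z$ or $D'_{\prec z}$ that contains $\nu$ also contains $D_x$. By the claim, $\nu$ contributes nothing to its join. By induction along $\prec$, all cases of $D$ keep their ranks in $D'$. Hence $\rho(D'_z)=\rho(D_z)$ for all $z$. ∎

## 6 Characterising the cumulative AF-based classifiers

Call $X$ *rich* if every finite partial order is isomorphic to a subset of $X$ with the induced order. The non-empty finite subsets of an infinite set of features form a rich order: represent each element of a finite partial order by the set of elements less than or equal to it.

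**Theorem 11.** *Let $X$ be rich, and let $\mathbb C$ be a classifier on coherent casebases. Then $\mathbb C$ is AF-based, reflexive and cautiously monotonic iff $\mathbb C=\mathbb C_{\mathcal S}$ for some scale $\mathcal S$.*

Agreement with nearest cases is not assumed here. It is a consequence of the other conditions.

Theorem 10 gives one direction. For the other, fix $\mathbb C$ with the three properties. We will build a scale whose elements are equivalence classes of casebases.

**Preliminaries.** A *pattern* is a finite partial order whose elements are labelled with outcomes. Every coherent casebase is a pattern, and Definition 3 assigns an AF to every pattern. A *downset* is a downward closed subset. We use the following notation:

- ${\downarrow}v$ is the downset of elements $\preceq v$, and $P_{\prec v}$ is the downset of elements $\prec v$;
- $P\sqcup Q$ is the disjoint union, with no comparisons between the two parts;
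- $P^o$ is $P$ with a new greatest element labelled $o$.

By richness, each pattern $P$ is isomorphic to a coherent casebase $D$ lying strictly below some $x\in X$. Put $F(P)=\mathbb C(D,x)$. Since $\mathbb C$ is AF-based, $F$ is well defined, and $\mathbb C(E,z)=F(E_z)$ for all coherent $E$ and all $z$. Moreover:

- **(A)** patterns whose AFs are isomorphic, in the sense of Definition 4, have the same value of $F$;
- **(R)** $F(\varnothing)=\delta_o$, and $F(P^o)=o$;
- **(C)** if $v\in P$ has label $F(P_{\prec v})$, then $F(P)=F(P\setminus\{v\})$.

Property (R) is reflexivity, applied at the greatest element. For (C), realise $P$ as a casebase $D$. The hypothesis says that $D\setminus\{v\}$ infers $v$, so cautious monotonicity applies.

**Lemma 12.** *If $P\ne\varnothing$ and all its maximal elements have label $o$, then $F(P)=o$.*

*Proof.* Choose a maximal element $v$. Form $P_1$ by adding an element $t$, labelled $o$, above exactly the elements of ${\downarrow}v$. Form $P_2=P^o$ by adding $t$ above all of $P$.

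In both patterns $t$ is maximal, so it is unattacked and blocks no attack. In both, each argument below $t$ with outcome other than $o$ lies strictly below an element of $P$ that has label $o$ and is below $t$. This includes $\delta$, when $o\ne\delta_o$. So $t$ attacks nothing, and $P_1$ and $P_2$ have the same AF.

By (R), $F({\downarrow}v)=o$. Then (C), (A) and (R) give $F(P)=F(P_1)=F(P_2)=o$. ∎

**Lemma 13.** *If $P$ is the union of downsets $S$ and $T$ with $F(S)=F(T)=o$, then $F(P)=o$.*

*Proof.* Add two incomparable elements labelled $o$, one above exactly $S$ and the other above exactly $T$. They are the only maximal elements, so the new pattern has value $o$ by Lemma 12. By (C), both can be removed without changing the value. ∎

**The semilattice.** In the manner of the Myhill–Nerode construction, write $A\approx B$ if $F(A\sqcup R)=F(B\sqcup R)$ for all patterns $R$. Let $[A]$ be the class of $A$. The following are well defined:

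$$[A]\vee[B]=[A\sqcup B],\qquad 0=[\varnothing],\qquad c([A])=F(A).$$

The operation $\vee$ is associative and commutative, with identity $0$. Applying (C) inside $A\sqcup R$ gives:

- **(C′)** if $v\in A$ has label $F(A_{\prec v})$, then $A\approx A\setminus\{v\}$.

**Lemma 14.** *If $P$ is the union of downsets $S$ and $T$, then $[P]=[S]\vee[T]$.*

*Proof.* Fix $R$. Let $P'$ be a copy of $P$, containing copies $S'$ and $T'$ of $S$ and $T$. The pattern $P\sqcup P'\sqcup R$ is the union of its downsets $S\sqcup T'\sqcup R$ and $T\sqcup S'\sqcup R$. Both are isomorphic to $S\sqcup T\sqcup R$. By Lemma 13,

$$F(P\sqcup P\sqcup R)=F(S\sqcup T\sqcup R).$$

The same argument, for the decomposition $P=P\cup\varnothing$, shows that the left side equals $F(P\sqcup R)$. ∎

Taking $S=T=P$ shows that $\vee$ is idempotent. So the classes form a join-semilattice, with $r\le s$ iff $r\vee s=s$. Lemma 14 also gives $[S]\le[P]$ for every downset $S$ of $P$.

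Next, $[A]=0$ iff all labels in $A$ are $\delta_o$. If they are, (C′) lets us remove minimal elements until none is left. If some $v$ has another label, then $[{\downarrow}v]$ has a non-default colour by (R), so $0\ne[{\downarrow}v]\le[A]$.

Let $L$ be the set of non-zero classes. It is closed under joins, and it satisfies (S1) by Lemma 13. The next lemma gives (S2).

**Lemma 15.** *If $[A]\ne0$, then $[A^o]$ is the least class of colour $o$ that is at least $[A]$.*

*Proof.* The class $[A^o]$ has colour $o$ by (R), and it is at least $[A]$ because $A$ is a downset of $A^o$.

Suppose that $[A]\le[B]$ and $F(B)=o$. By (C′), $B\approx B^o$. So we may assume that $B$ has a greatest element $b$, labelled $o$. For an arbitrary pattern $R$, compare

$$Q_1=A^o\sqcup B\sqcup R\qquad\text{and}\qquad Q_2=(A\sqcup B)^o\sqcup R.$$

Call the element added above $A$ by the same name $u$ in both. The only difference between the patterns is that $u$ lies above $B$ in $Q_2$. Since $u$ is maximal in both, only attacks made by $u$ could differ. We check these.

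- The attacks by $u$ on elements of $A$ are the same, since everything strictly between such an element and $u$ lies in $A$.
- In neither pattern does $u$ attack $\delta$. Since $[A]\ne0$, an element of $A$ with a non-default label lies between them.
- In neither pattern does $u$ attack an element of $B$. In $Q_2$, any element of $B$ with label other than $o$ has $b$ strictly between itself and $u$.
- In neither pattern is $u$ comparable with an element of $R$.

By (A), $F(Q_1)=F(Q_2)$. As $R$ was arbitrary, $[A^o]\vee[B]=[(A\sqcup B)^o]$.

Now $[A\sqcup B]=[B]$, so $F(A\sqcup B)=o$. By (C′), $[(A\sqcup B)^o]=[A\sqcup B]=[B]$. Hence $[A^o]\le[B]$. ∎

*Proof of Theorem 11.* Put $p_o=[\varnothing^o]$ for $o\ne\delta_o$. Together with $L$ and $c$, this defines a scale $\mathcal S$.

We have $[A^o]=[A]{\uparrow}o$ for every pattern $A$. For $[A]\neq0$, this is Lemma 15. For $[A]=0$, property (C′) removes the elements of $A$ from $A^o$, starting with minimal ones. So $[A^o]=[\varnothing^o]=0{\uparrow}o$.

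Let $D$ be coherent. By Lemma 14, every downset $E$ of $D$ satisfies $[E]=\bigvee_{\beta\in E}[{\downarrow}\beta]$. Therefore, for $\alpha\in D$,

$$[{\downarrow}\alpha]=[D_{\prec\alpha}]{\uparrow}\alpha_o=\Big(\bigvee_{\beta\prec\alpha}[{\downarrow}\beta]\Big){\uparrow}\alpha_o.$$

This is the recursion that defines ranks. So $[{\downarrow}\alpha]=\rho(\alpha)$ and $[D_x]=\rho(D_x)$. By Lemma 9,

$$\mathbb C(D,x)=F(D_x)=c(\rho(D_x))=\mathbb C_{\mathcal S}(D,x).\qquad∎$$

**Uniqueness for two outcomes.** In the original setting of AA-CBR, the choice of scale makes no difference.

**Corollary 16.** *Let $X$ be rich and $|Y|=2$. On coherent casebases, dAA-CBR is the only classifier that is AF-based, reflexive and cautiously monotonic.*

*Proof.* By Theorem 11, such a classifier is given by a scale. Outcomes alternate along every dispute, starting with the non-default one. So all disputes of length $k$ have the same value $v_k$, and $v_1\le v_2\le\cdots$. The join of the values is thus the value of a longest dispute. Its colour is the outcome of that dispute's last case. ∎

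None of the three conditions can be dropped. On finite sets of features, AA-CBR lacks only cautious monotonicity, and the constant classifier $\delta_o$ lacks only reflexivity. cAA-CBR is cautiously monotonic. It is also reflexive, since a kept case is the only kept case nearest to its own characterisation, and a discarded case is already predicted correctly. By Theorems 5, 10 and 11, it is not AF-based.

Uniqueness holds only for two outcomes.

**Proposition 17.** *If $X$ is rich and $|Y|\ge3$, there are continuum many classifiers as in Theorem 11.*

*Proof.* Consider sequences $s(0),s(1),\dots$ of outcomes in which $s(0)=\delta_o$, consecutive terms differ, and every outcome occurs infinitely often. There are continuum many. Each gives a scale on the positive integers, with colouring $s$ and with $p_o$ the least integer of colour $o$.

Suppose $s$ and $s'$ first differ at $n+1$, where they take values $o$ and $o'$. Let $A$ be a chain labelled $s(1),\dots,s(n)$ from the bottom. Then $\rho(A)=n$ in both scales. On $A^o\sqcup A^{o'}$, the first scale predicts $o'$ and the second predicts $o$. So the classifiers differ.

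There are no more than continuum many, since there are only countably many patterns up to isomorphism. ∎

## 7 Concise subsets

We now show that dAA-CBR, like cAA-CBR, needs only its surprising cases. In this section $X$ is arbitrary and casebases may be incoherent.

**Definition 18** (Paulino-Passos and Toni 2021). Given a classifier $\mathbb C$, a case $\alpha$ is *surprising* w.r.t. $E$ if $\mathbb C(E\setminus\{\alpha\},\alpha_C)\ne\alpha_o$. It is *sufficient* w.r.t. $E$ if $\mathbb C(E\cup\{\alpha\},\alpha_C)=\alpha_o$, and *includable* if it is both. A subset $E\subseteq D$ is *concise* if it consists of exactly the cases of $D$ that are includable w.r.t. $E$.

For AA-CBR, the same paper gives an incoherent casebase with no concise subset. For dAA-CBR this cannot happen. Using ranks in the standard scale, let

$$K(D)=\{\alpha\in D:\ \rho(D_{\prec\alpha})<\rho(\alpha)=\rho(D_{\alpha_C})\}.$$

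**Theorem 19.** *For dAA-CBR and any casebase $D$:*

1. *$K(D)$ is coherent and gives the same predictions as $D$;*
2. *$K(D)$ is the unique concise subset of $D$;*
3. *$K(D)$ is contained in every casebase that gives the same predictions as $D$.*

*Proof.* Write $K=K(D)$. We say that a case is *at* $x$ if its characterisation is $x$.

1. Two cases of $K$ at the same characterisation have the same rank, hence the same outcome. So $K$ is coherent.

   Let $\alpha\in D$ have positive rank. Among the characterisations $z\preceq\alpha_C$ that occur in $D$ and have $\rho(D_z)\ge\rho(\alpha)$, choose a minimal one. Then $\rho(D_{\prec z})<\rho(\alpha)\le\rho(D_z)$. So $K$ has a case at $z$ of rank at least $\rho(\alpha)$.

   Thus, in each set $D_x$ or $D_{\prec x}$, a positive maximum rank is attained in $K$. By induction along $\prec$, the cases of $K$ have the same ranks in $K$ as in $D$. Hence $\rho(K_x)=\rho(D_x)$ and $\rho(K_{\prec x})=\rho(D_{\prec x})$ for all $x$.

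2. Let $x$ occur in $D$, let $E\subseteq D$ satisfy $E_{\prec x}=K_{\prec x}$, and put $q=\rho(D_{\prec x})$. The cases of $D$ at $x$ have distinct ranks, all at least $q$, and such a case has rank $q$ iff its outcome is $c(q)$. If some of them are added to $E_{\prec x}$, the prediction for $x$ is the outcome of the highest-ranked one. If none is added, it is $c(q)$.

   Let $\alpha$ be the highest-ranked case of $D$ at $x$. If $\rho(\alpha)=q$, then it is the only case at $x$. It is not surprising w.r.t. $E$, and it is not in $K$. If $\rho(\alpha)>q$, then $\alpha\in K$, and $\alpha$ is includable w.r.t. $E$ whichever cases $E$ has at $x$. Moreover, when $\alpha\in E$, no other case at $x$ is sufficient.

   So $E$ contains exactly the includable cases at $x$ iff it agrees with $K$ at $x$. Taking $E=K$ shows that $K$ is concise. For $E\ne K$, taking a minimal $x$ at which they differ shows that $E$ is not.

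3. Let $D'$ have the same prediction function $f$ as $D$, and put $K'=K(D')$. By the proof of part 1, $K$ has a case at $x$ iff $f(x)\ne c(\rho(K_{\prec x}))$, and that case is then $(x,f(x))$. The same holds for $K'$. So there is no minimal characterisation at which $K$ and $K'$ differ. Both are finite, so $K=K'\subseteq D'$. ∎

The ranks and $K(D)$ can be computed with $O(|D|^2)$ comparisons of characterisations. Each prediction then takes at most $|K(D)|$ comparisons.

With two outcomes, predictions can also be presented in the usual form of AA-CBR.

**Corollary 20.** *Let $|Y|=2$, and put $\rho(\delta)=0$. Consider the AF on $K(D)\cup\{\delta,(x,?)\}$ in which $(x,?)$ attacks the cases irrelevant to $x$, and among the other arguments $\alpha$ attacks $\beta$ iff $\rho(\alpha)=\rho(\beta)+1$. Then dAA-CBR predicts $\delta_o$ for $x$ iff $\delta$ is in the grounded extension.*

*Proof.* Each $\alpha\in K=K(D)$ has rank $\rho(K_{\prec\alpha})+1$. So the ranks occurring in $K_x\cup\{\delta\}$ are exactly $0,\dots,k$, where $k=\rho(D_x)$. The new case defeats all irrelevant cases. By downward induction on rank, an argument of $K_x\cup\{\delta\}$ is in the grounded extension iff its rank has the parity of $k$. Thus $\delta$ is accepted iff $k$ is even. ∎

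## 8 From cumulativity to rational consequence

The properties considered so far allow only labelled examples as premises. They say nothing about a premise such as "one of these two cases was a conviction". Our last result removes this restriction, for cAA-CBR as well as for our classifiers.

Regard a function $h:X\to Y$ as the valuation that makes the atom $(x,y)$ true iff $h(x)=y$. Let $H$ be the set of functions $\mathbb C(D,\cdot)$ with $D$ coherent.

**Theorem 21.** *Let $\mathbb C$ be local, reflexive and cautiously monotonic on coherent casebases. Then $H$ has a linear order in which, for every coherent $D$, the least model of $D$ is $\mathbb C(D,\cdot)$. Consequently, $\vdash_{\mathbb C}$ on coherent casebases extends to a rational consequence relation on all propositional formulas over $X\times Y$.*

*Proof.* For coherent $D$, define $B=B(D)\subseteq D$ by recursion along $\prec$: put $\alpha$ in $B$ iff $\mathbb C(B_{\prec\alpha},\alpha_C)\ne\alpha_o$. This is the selection procedure of Paulino-Passos and Toni, applied to $\mathbb C$. By locality and coherence, $B$ infers every discarded case. Adding these back one at a time changes no prediction, so $\mathbb C(B,\cdot)=\mathbb C(D,\cdot)$.

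Fix a linear extension of $\preceq$, and a linear order on $Y\cup\{*\}$ in which $*$ is least. View a coherent casebase as a function $X\to Y\cup\{*\}$, with value $*$ where it has no case. Compare two casebases by their values at the first characterisation where they differ. As casebases are finite, this defines a linear order $\sqsubseteq$.

We claim that if $E$ is coherent and $\mathbb C(E,\cdot)$ is a model of $D$, then $B(D)\sqsubseteq B(E)$. Suppose the two first differ at $x$, and that $(x,y)\in B(D)$. Then $\mathbb C(B(E),x)=y$, whereas

$$\mathbb C(B(E)_{\prec x},x)=\mathbb C(B(D)_{\prec x},x)\ne y.$$

By locality, $B(E)$ has a case at $x$. By reflexivity, that case is $(x,y)$, which contradicts the choice of $x$. So $B(D)$ has value $*$ at $x$, proving the claim.

By reflexivity, $\mathbb C(D,\cdot)$ is a model of $D$. The claim, applied in both directions, therefore shows that $B(D)$ depends only on $\mathbb C(D,\cdot)$. It also determines that function. So $\sqsubseteq$ transfers to a linear order on $H$, and the claim says that $\mathbb C(D,\cdot)$ is the least model of $D$.

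Finally, a formula mentions finitely many characterisations, and $Y$ is finite. On functions $X\to Y$, the formula is thus equivalent to a finite disjunction of coherent casebases, each read as a conjunction. If there is at least one disjunct, the least of their least models is the least model of the formula. So $H$ is a ranked model, and the result of Lehmann and Magidor stated in Section 2.2 applies. ∎

The theorem applies to every $\mathbb C_{\mathcal S}$ by Theorem 10. It also applies to cAA-CBR. That classifier is reflexive and cautiously monotonic, as noted above. It is local because AA-CBR is local and the decision to keep a case depends only on less specific cases.

## 9 Conclusion

We have shown that cautious monotonicity and agreement with nearest cases can hold together without altering the mined AF. For coherent casebases over a rich order, the reflexive, cautiously monotonic, AF-based classifiers are exactly those given by scales. With two outcomes, the longest dispute must decide.

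This also shows what such a classifier must give up. In Example 1, dAA-CBR acquits in $N_1$, because the dispute about homicide is longer than the one about defamation. Where charges should be judged independently, that verdict is unwelcome. By Corollary 16, a reflexive and cumulative classifier on a rich order can avoid it only by using information that the relevant part of the mined AF does not record.

We have not characterised the cumulative classifiers for a fixed finite set of features, and we do not claim uniqueness on incoherent casebases. These questions remain open, as does an empirical comparison of dAA-CBR with cAA-CBR.
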